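# Multi-step inertial viscosity algorithms for equilibrium and fixed point problems: counterexamples and a short proof of corrected theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, He and Wang stated two strong convergence theorems for multi-step inertial algorithms involving a quasinonexpansive mapping. We show that both are false as stated, and we derive corrected versions from one short lemma. Under their hypotheses, the first algorithm converges to the announced point if and only if the differences of consecutive iterates tend to zero. This holds when the mapping is nonexpansive or strongly quasinonexpansive, but it can fail in the plane for Lipschitz constants arbitrarily close to one. Shortening one step by a fixed factor in $(0,1)$ restores the conclusion with no additional hypothesis. When two of its weights stay away from zero, the second algorithm converges to a point that does not depend on the equilibrium problem. If, in addition, its step rule is changed and the resolvent parameters stay away from zero, it converges to the announced point.

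**Keywords** Viscosity approximation · Multi-step inertia · Quasinonexpansive mapping · Equilibrium problem · Split feasibility problem

**Mathematics Subject Classification** 47H09 · 47J25 · 47H10 · 49J40

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. For $f:C\times C\to\mathbb R$ and $T:H\to H$, the equilibrium problem [5,7] and the fixed point problem ask for points of
$$EP(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad F(T)=\{x:Tx=x\}.$$
Ceng et al. [6] expressed a general system of variational inequalities for $A,B:C\to H$ as the fixed point problem of
$$G=P_C(I-\mu A)P_C(I-\nu B). \tag{1.1}$$
Given a bounded linear operator $J$ and a closed convex set $Q$ in its target space, the split feasibility problem asks for a point of $\Gamma=\{x\in C:Jx\in Q\}$.

Common solutions of these problems are often computed by the viscosity method of Moudafi [12],
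$$x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)Tx_n, \tag{1.2}$$
where $\varphi$ is a contraction. For a nonexpansive $T$ with a fixed point, it converges strongly if $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum|\gamma_n-\gamma_{n-1}|<\infty$. This is due to Wittmann [15] for constant $\varphi$ and to Xu [18] in general. Takahashi and Takahashi [14] added an equilibrium step, and Yazdi and Hashemi Sababe [19] also included (1.1).

For quasinonexpansive $T$, Maingé [11] used an average of $I$ and $T$ in (1.2). His theorem was improved by Wongchan and Saejung [16], and Aoyama and Kohsaka [2] treated sequences of strongly quasinonexpansive type.

Li, He and Wang [9] added multi-step inertia and a conjugate gradient direction. Their main result [9, Theorem 3.2] asserts strong convergence to a point of $EP(f)\cap F(T)\cap F(G)$ for quasinonexpansive $T$ with $I-T$ demiclosed at zero, without averaging. A companion result [9, Theorem 4.3] concerns split feasibility.

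**Neither theorem can be proved at its stated strength, because both are false** (Examples 5.1 and 5.2). We prove the following instead.

- Under the hypotheses of [9], the first algorithm has the announced limit exactly when $x_{n+1}-x_n\to0$. This holds for nonexpansive and for strongly quasinonexpansive $T$ (Theorem 3.1).
- If the step along the conjugate gradient direction is multiplied by a fixed $\omega\in(0,1)$, the announced conclusion holds for all data allowed in [9] (Corollary 3.2).
- Under an additional lower bound on two weights, we identify the true limit of the second algorithm and give a repair (Theorem 4.1).

All these results follow from Lemma 2.5, which requires information only along subsequences where the loss of squared distance to the solution tends to zero. The nonexpansive and strongly quasinonexpansive cases therefore share one argument. The single inequality (3.2) replaces the estimates (3.15)–(3.35) of [9]. We need neither the case distinction based on Maingé's index lemma [10] nor a substitute such as the sequence lemmas in [13] and [3, Lemma 3.1]. Unlike the short proofs of Aoyama [1], ours does not invoke a convergence theorem for (1.2).

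The ingredients are known. Lemma 2.4 is a form of Xu's lemma [17], the difference estimate for Theorem 3.1(b) follows [14,15,18], and the averaging in Corollary 3.2 follows [11]. Extra terms are treated as perturbations in [1]. The closest relatives of Lemma 2.5 are in [2,13]. Its device of dividing the loss by $\gamma_n$ also comes from the literature on Halpern-type methods; we recall it from work of Y. Yao and coauthors. Our contribution consists of the counterexamples, the corrected statements and the brevity of their common proof.

Section 2 proves the tools, and Sections 3 and 4 treat the two algorithms. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For $x,y\in H$ and $t\in[0,1]$,
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle, \tag{2.1}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

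Throughout, $\varphi:H\to H$ is a contraction with constant $\delta\in(0,1)$, $\kappa=1-\delta$, and
$$\gamma_n\in(0,1),\qquad \gamma_n\to0,\qquad \textstyle\sum\gamma_n=\infty. \tag{2.3}$$
For a nonempty closed convex set $\Omega$, let $p_\Omega$ be the fixed point of the contraction $P_\Omega\varphi$. It is the unique $p\in\Omega$ with
$$\langle\varphi(p)-p,y-p\rangle\le0\qquad\forall y\in\Omega. \tag{2.4}$$

The bifunction $f$ is always assumed to satisfy, for $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

By [5,7], for each $x\in H$ and $r>0$ there is then exactly one $u=T_r^fx\in C$ with
$$f(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in C.$$
This makes the algorithms well defined. The definition gives $F(T_r^f)=EP(f)$.

**Definition 2.1** A mapping $U$ with $F(U)\neq\emptyset$ is *quasinonexpansive* if $\|Ux-p\|\le\|x-p\|$ for all $x$ and all $p\in F(U)$. It is *strongly quasinonexpansive* if, moreover, $z_n-Uz_n\to0$ whenever $\{z_n\}$ is bounded and $\|z_n-p\|^2-\|Uz_n-p\|^2\to0$ for some $p\in F(U)$. We call $I-U$ *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$ imply $Uz=z$.

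A quasinonexpansive mapping on a closed convex set has a closed convex fixed point set [8]. If $U$ is nonexpansive on such a set, then $I-U$ is demiclosed at zero. Indeed, in this case $\|z_n-Uz\|^2\le\|z_n-z\|^2+o(1)$, and expanding the left side gives $\|z-Uz\|^2\le o(1)$.

**Definition 2.2** A real sequence $\{e_n\}$ is *negligible* if $|e_n|\le\ell_n+o(\gamma_n)$ for some summable sequence $\ell_n\ge0$.

Negligible sequences tend to zero. Their sums, and their products with bounded sequences, are negligible.

The next lemma collects standard facts about averaged mappings and resolvents (see [4]).

**Lemma 2.3** *Consider the property*
$$\|Ux-Uy\|^2+k\|(I-U)x-(I-U)y\|^2\le\|x-y\|^2\qquad\forall x,y. \tag{2.5}$$

*(a) The mapping $T_r^f$ satisfies (2.5) with $k=1$. For $r,s>0$,*
$$\|T_r^fx-T_s^fx\|\le|1-s/r|\,\|x-T_r^fx\|.$$
*In particular, $\|x-T_s^fx\|\le2\|x-T_r^fx\|$ if $s\le r$.*

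*(b) Let $A$ be $\eta_1$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\eta_1\|Ax-Ay\|^2$, and let $B$ be $\eta_2$-inverse strongly monotone. If $0<\mu<2\eta_1$ and $0<\nu<2\eta_2$, then $G$ satisfies (2.5) on $C$ for some $k>0$.*

*Proof* (a) Let $u=T_r^fx$ and $u'=T_s^fy$. Test the inequality defining each point at the other point, add, and use (A2):
$$\Big\langle u-u',\frac{x-u}{r}-\frac{y-u'}{s}\Big\rangle\ge0.$$
For $r=s$, this is (2.5) with $k=1$. For $y=x$, it reads $\|u-u'\|^2\le(s/r-1)\langle u-u',x-u\rangle$.

(b) The projection $P_C$ satisfies (2.5) with $k=1$. Expanding the square shows that $I-\mu A$ satisfies it with $k=2\eta_1/\mu-1$, and similarly for $I-\nu B$. If $U$ and $V$ satisfy it with constant $k$, then $VU$ does with constant $k/2$. To see this, add the two inequalities and use $I-VU=(I-U)+(I-V)U$. □

**Lemma 2.4** *Let $s_n\ge0$, $K\ge0$ and $s_{n+1}\le(1-\kappa\gamma_n)s_n+K\gamma_n+e_n$, with $\{e_n\}$ negligible. Then $\limsup s_n\le K/\kappa$.*

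*Proof* Fix $L>K/\kappa$. For large $n$, we have $s_{n+1}-L\le(1-\kappa\gamma_n)(s_n-L)+\ell_n$. Hence, for large $m$ and $n\ge m$,
$$s_{n+1}-L\le(s_m-L)\prod_{j=m}^n(1-\kappa\gamma_j)+\sum_{j\ge m}\ell_j.$$
The product tends to zero by (2.3). Let $n\to\infty$, then $m\to\infty$, then $L\downarrow K/\kappa$. □

**Lemma 2.5** *Let $\Omega$ be nonempty, closed and convex, and let $p=p_\Omega$. Suppose that sequences in $H$ satisfy*
$$x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)y_n+g_n,\qquad D_n:=\|w_n-p\|^2-\|y_n-p\|^2\ge0,$$
*where $\|w_n-x_n\|$ and $\|g_n\|$ are negligible.*

*(a) The sequences $\{x_n\},\{w_n\},\{y_n\}$ are bounded, and $x_{n+1}-y_n\to0$.*

*(b) Suppose also that $\tilde x\in\Omega$ whenever $D_n\to0$ and $y_n\rightharpoonup\tilde x$ along a common subsequence. Then $x_n\to p$.*

*Proof* With $h=\varphi(p)-p$, write
$$x_{n+1}-p=\big[\gamma_n(\varphi(x_n)-\varphi(p))+(1-\gamma_n)(y_n-p)\big]+(\gamma_nh+g_n). \tag{2.6}$$

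(a) Taking norms gives
$$\|x_{n+1}-p\|\le(1-\kappa\gamma_n)\|x_n-p\|+\gamma_n\|h\|+\|w_n-x_n\|+\|g_n\|. \tag{2.7}$$
By Lemma 2.4, $\{x_n\}$ is bounded, and hence so are $\{w_n\}$ and $\{y_n\}$. Thus $x_{n+1}-y_n=\gamma_n(\varphi(x_n)-y_n)+g_n\to0$.

(b) Apply (2.1) and (2.2) to (2.6):
$$\begin{aligned}\|x_{n+1}-p\|^2&\le\gamma_n\delta\|x_n-p\|^2+(1-\gamma_n)\big(\|w_n-p\|^2-D_n\big)+2\langle\gamma_nh+g_n,x_{n+1}-p\rangle\\&=(1-\kappa\gamma_n)\|x_n-p\|^2+\gamma_nb_n+e_n,\end{aligned}$$
where
$$b_n=2\langle h,y_n-p\rangle-(1-\gamma_n)D_n/\gamma_n,$$
$$e_n=(1-\gamma_n)\big(\|w_n-p\|^2-\|x_n-p\|^2\big)+2\gamma_n\langle h,x_{n+1}-y_n\rangle+2\langle g_n,x_{n+1}-p\rangle.$$
By (a), $\{e_n\}$ is negligible.

Suppose that $b_n\ge\eta>0$ along a subsequence. Along it, $D_n=O(\gamma_n)\to0$ and $\langle h,y_n-p\rangle\ge\eta/2$. A weak cluster point of these $y_n$ then lies in $\Omega$ and violates (2.4). Hence $\gamma_n\max\{b_n,0\}=o(\gamma_n)$, and Lemma 2.4 with $K=0$ gives $x_n\to p$. □

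## 3 The first algorithm and its convergence

We use the setting of [9, Section 3]. Let $A,B,\mu,\nu$ be as in Lemma 2.3(b). Let $T:H\to H$ be quasinonexpansive, with $I-T$ demiclosed at zero. Assume that $\Omega=EP(f)\cap F(T)\cap F(G)$ is nonempty. It is closed and convex, and we put $p=p_\Omega$.

**Condition 1**

- (C1) $\sum_{n\ge1}\max_{0\le i<n}|\alpha_{i,n}|\sum_{i=0}^{n-1}\|x_{n-i}-x_{n-i-1}\|<\infty$;
- (C2) (2.3) holds and $\sum|\gamma_n-\gamma_{n-1}|<\infty$;
- (C3) $\beta_n>0$ and $\beta_n+\beta_{n-1}=o(\gamma_n)$;
- (C4) $r_*:=\inf r_n>0$ and $\sum|r_n-r_{n-1}|<\infty$;
- (C5) $\{Tz_n-z_n\}$ is bounded.

**Algorithm 3.1** [9]

*Initialization.* Take $\lambda>0$, $\alpha_{i,n}\in(-1,1)$, $x_0\in H$ and $d_0=(Tx_0-x_0)/\lambda$. Repeat the following for $n\ge0$.

*Step 1.* $w_n=x_n+\sum_{i=0}^{n-1}\alpha_{i,n}(x_{n-i}-x_{n-i-1})$.

*Step 2.* $u_n=T_{r_n}^fw_n$.

*Step 3.* $z_n=Gu_n$.

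*Step 4.* $d_{n+1}=(Tz_n-z_n)/\lambda+\beta_nd_n$ and $v_n=z_n+\lambda d_{n+1}$.

*Step 5.* $x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)v_n$.

The proofs use the recursion only for large $n$, so the starting convention does not matter.

**Theorem 3.1** *Under Condition 1, Algorithm 3.1 has the following properties.*

*(a) $x_n\to p$ if and only if $x_{n+1}-x_n\to0$.*

*(b) If $T$ is nonexpansive, then $x_n\to p$.*

*(c) If $T$ is strongly quasinonexpansive, then $x_n\to p$.*

*Parts (a) and (c) do not require the summability of $|\gamma_n-\gamma_{n-1}|$ or of $|r_n-r_{n-1}|$.*

*Proof* By (C3) and (C5), there is a constant $M$ with $\|d_{n+1}\|\le M+\frac12\|d_n\|$ for large $n$. Thus $\{d_n\}$ is bounded, and
$$x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)Tz_n+g_n,\qquad g_n=(1-\gamma_n)\lambda\beta_nd_n=O(\beta_n). \tag{3.1}$$
By (C1) and (C3), $\|w_n-x_n\|$ and $\|g_n\|$ are negligible. Since $T_{r_n}^f$, $G$ and $T$ fix $p$, Lemma 2.3 gives
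$$\begin{aligned}D_n&:=\|w_n-p\|^2-\|Tz_n-p\|^2\\&\ \ge\|w_n-u_n\|^2+k\|u_n-z_n\|^2+\big(\|z_n-p\|^2-\|Tz_n-p\|^2\big),\end{aligned} \tag{3.2}$$
and the three terms on the right are nonnegative. Lemma 2.5(a), with $y_n=Tz_n$, shows that all the iterates are bounded and that $x_{n+1}-Tz_n\to0$.

(a), (c) Necessity in (a) is clear. For the rest, we check the hypothesis of Lemma 2.5(b). Work along a subsequence on which $D_n\to0$ and $Tz_n\rightharpoonup\tilde x$. By (3.2), $w_n-u_n\to0$ and $u_n-z_n\to0$, so $x_n-z_n\to0$.

We also have $Tz_n-z_n\to0$. In case (c), this follows from the last term of (3.2). In case (a), it follows from
$$Tz_n-z_n=(Tz_n-x_{n+1})+(x_{n+1}-x_n)+(x_n-z_n).$$
Thus $w_n,u_n,z_n\rightharpoonup\tilde x$, while
$$\|w_n-T^f_{r_*}w_n\|\le2\|w_n-u_n\|\to0,\qquad u_n-Gu_n\to0,\qquad z_n-Tz_n\to0.$$
Demiclosedness gives $\tilde x\in\Omega$, as required.

(b) By Lemma 2.3, $TG$ is nonexpansive and
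$$\|Tz_n-Tz_{n-1}\|\le\|u_n-u_{n-1}\|\le\|w_n-w_{n-1}\|+\frac{|r_n-r_{n-1}|}{r_*}\|w_n-u_n\|.$$
Subtracting consecutive instances of (3.1) therefore gives, for some constant $M'$,
$$\begin{aligned}\|x_{n+1}-x_n\|\le{}&(1-\kappa\gamma_n)\|x_n-x_{n-1}\|+\|w_n-x_n\|+\|w_{n-1}-x_{n-1}\|\\&+M'\big(|\gamma_n-\gamma_{n-1}|+|r_n-r_{n-1}|+\beta_n+\beta_{n-1}\big).\end{aligned}$$
All terms after the first are negligible by (C1)–(C4). Lemma 2.4 yields $x_{n+1}-x_n\to0$, and (a) applies. □

**Corollary 3.2** *Fix $\omega\in(0,1)$ and use $v_n=z_n+\omega\lambda d_{n+1}$ in Step 4. In the setting of this section and under Condition 1, $x_n\to p$ with no further assumption on $T$.*

*Proof* The modified method is Algorithm 3.1 for $T_\omega=(1-\omega)I+\omega T$, with directions $\omega d_n$. Since $I-T_\omega=\omega(I-T)$, the fixed points, demiclosedness and (C5) are unchanged. For $y\in F(T)$, (2.2) gives
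$$\|T_\omega z-y\|^2\le\|z-y\|^2-\omega(1-\omega)\|z-Tz\|^2.$$
So $T_\omega$ is strongly quasinonexpansive, and Theorem 3.1(c) applies. □

**Remark 3.3** Condition (C5) follows from the other assumptions. Choose $m$ such that $8\beta_n\le\kappa\gamma_n$ for $n\ge m$, and put
$$L_m=\max\Big\{\|x_m-p\|,\ \frac{\lambda\|d_m\|}{4},\ \frac{2\|\varphi(p)-p\|}{\kappa}\Big\},\qquad L_{n+1}=L_n+\|w_n-x_n\|.$$
Suppose that $\|x_n-p\|\le L_n$ and $\lambda\|d_n\|\le4L_n$. Then $\|Tz_n-z_n\|\le2\|z_n-p\|\le2L_{n+1}$, so $\lambda\|d_{n+1}\|\le4L_{n+1}$. Also $\|g_n\|\le\kappa\gamma_nL_n/2$, so (2.7) gives $\|x_{n+1}-p\|\le L_{n+1}$. These bounds therefore hold for all $n\ge m$, and $\{L_n\}$ is bounded by (C1).

## 4 The second algorithm and its convergence

As in [9, Section 4], let $J:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, with $H=H_1$. Let $S:H_1\to H_1$ be quasinonexpansive, with $I-S$ demiclosed at zero. Let $C=\{c\le0\}$ and $Q=\{q\le0\}$ be nonempty. Here $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are lower semicontinuous and strongly convex with moduli $\alpha$ and $\beta$, and their subdifferentials are bounded on bounded sets.

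For $\phi_n\in\partial c(t_n)$ and $\psi_n\in\partial q(Jt_n)$, put
$$\begin{aligned}\overline C_n&=\{x:c(t_n)+\langle\phi_n,x-t_n\rangle+\tfrac\alpha2\|x-t_n\|^2\le0\},\\ \overline Q_n&=\{y:q(Jt_n)+\langle\psi_n,y-Jt_n\rangle+\tfrac\beta2\|y-Jt_n\|^2\le0\}.\end{aligned}$$
By strong convexity, these closed convex sets contain $C$ and $Q$, respectively.

**Condition 2** In addition to (C1):

- (C6) (2.3) holds;
- (C7) $\{\beta_n\}$ lies in a compact subinterval of $(0,1)$;
- (C8) $\zeta_n,\xi_n\in(0,1)$ and $\gamma_n+\zeta_n+\xi_n=1$;
- (C9) $\varepsilon_n\in(0,1)$ and $\sum\varepsilon_n<\infty$;
- (C10) $\{\rho_n\}$ lies in a compact subinterval of $(0,2)$.

**Algorithm 4.1** [9]

*Initialization.* Take $\theta>0$, $r_n>0$ and $x_0\in H_1$.

*Steps 1, 2.* Obtain $w_n$ and $u_n$ as in Algorithm 3.1.

*Step 3.* $t_n=(1-\theta_n)w_n+\theta_nu_n$, where, reading $\varepsilon_n/0$ as $\infty$,
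$$0<\theta_n<\min\{\theta/2,\ \varepsilon_n/\|u_n-x_n\|\}. \tag{4.1}$$

*Step 4.* $v_n=t_n-\tau_nE_n$, where
$$\begin{aligned}E_n&=(I-P_{\overline C_n})t_n+J^*(I-P_{\overline Q_n})Jt_n,\\ R_n&=\|(I-P_{\overline C_n})t_n\|^2+\|(I-P_{\overline Q_n})Jt_n\|^2,\end{aligned}$$
and $\tau_n=\rho_nR_n/\|E_n\|^2$, with $\tau_n=0$ if $E_n=0$.

*Step 5.* $z_n=\beta_nSv_n+(1-\beta_n)t_n$.

*Step 6.* $x_{n+1}=\gamma_n\varphi(x_n)+\zeta_nSv_n+\xi_nSz_n$.

We add the assumption $\inf\zeta_n\xi_n>0$. It is not stated in [9], but it is used there to obtain (4.10)–(4.12).

**Theorem 4.1** *Assume Condition 2 and $\inf\zeta_n\xi_n>0$.*

*(a) If $\Omega=\Gamma\cap F(S)$ is nonempty, then Algorithm 4.1 gives $x_n\to p_\Omega$.*

*(b) Replace (4.1) by $\theta_*\le\theta_n\le1$ for a fixed $\theta_*>0$, and assume $r_*=\inf r_n>0$. If $\Omega=EP(f)\cap\Gamma\cap F(S)$ is nonempty, then $x_n\to p_\Omega$.*

*Proof* In either case let $p=p_\Omega$. Put $\sigma_n=\xi_n/(1-\gamma_n)$ and $y_n=(1-\sigma_n)Sv_n+\sigma_nSz_n$. Then $x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)y_n$ and $\inf\sigma_n(1-\sigma_n)>0$.

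Since $p\in\overline C_n$ and $Jp\in\overline Q_n$, the projection inequality gives $\langle E_n,t_n-p\rangle\ge R_n$. Also $\|E_n\|^2\le(1+\|J\|^2)R_n$. If $E_n=0$, then $R_n=0$ and $v_n=t_n$. Otherwise,
$$\tau_n\ge\frac{\rho_n}{1+\|J\|^2},\qquad\|v_n-t_n\|^2=\rho_n\tau_nR_n,\qquad\|v_n-p\|^2\le\|t_n-p\|^2-(2-\rho_n)\tau_nR_n.$$
By (2.2),
$$\begin{aligned}\|z_n-p\|^2&\le\|t_n-p\|^2-\beta_n(1-\beta_n)\|Sv_n-t_n\|^2,\\ \|y_n-p\|^2&\le(1-\sigma_n)\|v_n-p\|^2+\sigma_n\|z_n-p\|^2-\sigma_n(1-\sigma_n)\|Sv_n-Sz_n\|^2.\end{aligned}$$
Hence, for some constant $k'>0$,
$$\|t_n-p\|^2-\|y_n-p\|^2\ge k'\big(R_n+\|v_n-t_n\|^2+\|Sv_n-t_n\|^2+\|Sv_n-Sz_n\|^2\big). \tag{4.2}$$

Consider a subsequence on which the left side of (4.2) tends to zero and $y_n\rightharpoonup\tilde x$. Along it, $t_n,v_n\rightharpoonup\tilde x$ and $v_n-Sv_n\to0$, so $\tilde x\in F(S)$. Evaluating the inequalities that define $\overline C_n$ and $\overline Q_n$ at the projections of $t_n$ and $Jt_n$ gives
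$$c(t_n)\le\|\phi_n\|\sqrt{R_n}\to0,\qquad q(Jt_n)\le\|\psi_n\|\sqrt{R_n}\to0.$$
Weak lower semicontinuity yields $\tilde x\in\Gamma$.

(a) By (4.1), $\|t_n-x_n\|\le(1+\theta)\|w_n-x_n\|+\varepsilon_n$, which is summable. So Lemma 2.5 applies with $t_n$ in the role of $w_n$.

(b) Convexity and Lemma 2.3(a) give
$$\|w_n-p\|^2-\|t_n-p\|^2\ge\theta_*\|w_n-u_n\|^2. \tag{4.3}$$
The quantity $D_n$ of Lemma 2.5 is the sum of the left sides of (4.2) and (4.3). Suppose that $D_n\to0$ and $y_n\rightharpoonup\tilde x$ along a subsequence. As shown above, $\tilde x\in\Gamma\cap F(S)$. Moreover, $w_n-u_n\to0$, so $w_n-t_n\to0$ and $w_n\rightharpoonup\tilde x$. Lemma 2.3(a) gives $w_n-T_{r_*}^fw_n\to0$, so $\tilde x\in EP(f)$. Lemma 2.5 completes the proof. □

## 5 Counterexamples

**Example 5.1** (Failure of [9, Theorem 3.2]) Let $H=C=\mathbb R^2$, $f=0$ and $A=B=0$, so that $T_r^f=G=I$. Fix $\epsilon\in(0,\frac12]$, let $\chi(t)=\min\{1,\max\{0,t\}\}$, and define
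$$T(s,t)=\big(\chi(t-\epsilon|s|),\ \chi(s-\epsilon|t|)\big).$$
This is the projection of $(t,s)-\epsilon(|s|,|t|)$ onto $[0,1]^2$. Thus $T$ is $(1+\epsilon)$-Lipschitz, and $I-T$ is demiclosed at zero by continuity.

The coordinates of $T(s,t)$ lie in $[0,|t|]$ and $[0,|s|]$, so $\|Tx\|\le\|x\|$. A fixed point must have $s=t\ge0$ and $s\le(1-\epsilon)s$. Hence $F(T)=\{0\}$, the mapping $T$ is quasinonexpansive, and $\Omega=\{0\}$.

Take
$$\varphi\equiv(4,4),\quad\alpha_{i,n}=0,\quad\lambda=r_n=1,\quad\gamma_n=\frac{\epsilon}{5(n+1)},\quad\beta_n=\gamma_n^2,\quad x_0=(1,0).$$
Then (C1)–(C4) hold, $z_n=x_n$ and $\gamma_n\le\frac1{10}$. We claim that, for every $n$,
$$x_n\in[0,2]^2,\qquad\|d_n\|_\infty\le3,\qquad Tx_n=\begin{cases}(0,1),&n\text{ even},\\(1,0),&n\text{ odd}.\end{cases} \tag{5.1}$$

This holds for $n=0$. Assume it for $n$. The data are symmetric in the two coordinates, so it suffices to treat the case $Tx_n=(1,0)$. By (3.1),
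$$(s,t):=x_{n+1}=(1+3\gamma_n,\ 4\gamma_n)+g_n,\qquad\|g_n\|_\infty\le3\gamma_n^2\le\tfrac12\gamma_n.$$
Therefore $x_{n+1}\in[0,2]^2$, and
$$s-\epsilon|t|\ge1+\tfrac52\gamma_n-\tfrac94\gamma_n\ge1,\qquad t-\epsilon|s|\le\tfrac92\gamma_n-\epsilon\le0.$$
So $Tx_{n+1}=(0,1)$. Finally, $\|d_{n+1}\|_\infty\le2+3\beta_n\le3$, which proves (5.1).

In particular (C5) holds, so every hypothesis of [9, Theorem 3.2] is satisfied. Yet $x_{2n}\to(1,0)$ and $x_{2n+1}\to(0,1)$. The sequence diverges, and neither cluster point belongs to $\Omega$.

**Example 5.2** (Failure of [9, Theorem 4.3]) Let $H_1=H_2=\mathbb R$, $J=S=I$, $c(x)=q(x)=x^2-4$, $f(x,y)=x(y-x)$ and $\varphi\equiv1$. Then (A1)–(A4) hold, $EP(f)=\{0\}$ and $\Gamma\cap F(S)=[-2,2]$. Take
$$\alpha_{i,n}=0,\quad r_n=\rho_n=\theta=1,\quad\beta_n=\tfrac12,\quad\gamma_n=\tfrac1{n+2},\quad\varepsilon_n=\gamma_n^2,\quad\zeta_n=\xi_n=\tfrac{1-\gamma_n}2,$$
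and any $\theta_n$ satisfying (4.1). Condition 2 holds, and Theorem 4.1(a) gives $x_n\to1$. The limit asserted in [9, Theorem 4.3] is $0$.

**Remark 5.3** The examples correspond to two steps in [9].

(i) Inequality (3.14) there contains the additive constant $\lambda M_0$. It is neither summable nor $o(\gamma_n)$, so the conclusion $x_{n+1}-x_n\to0$ does not follow. By Theorem 3.1(a), this missing conclusion is equivalent to the asserted convergence. Example 5.1 also shows that the Lipschitz constant $1$ in Theorem 3.1(b) cannot be replaced by any larger number.

(ii) In (4.21) there, $\|u_n-x_n\|\to0$ is inferred from $\theta_n\|u_n-x_n\|\to0$, although $\theta_n$ may tend to zero. In fact, the step rule makes the whole equilibrium step a summable perturbation.

## 6 Conclusions

The two convergence theorems of [9] fail as stated. The first becomes true if $T$ is nonexpansive or strongly quasinonexpansive, or if Step 4 is shortened by a fixed factor. The second becomes true if its step rule is replaced by $0<\theta_*\le\theta_n\le1$ and the parameters $r_n,\zeta_n,\xi_n$ stay away from zero. Each corrected statement follows from Lemma 2.5 and a lower bound on the loss of squared distance in one iteration, with one further difference estimate in the nonexpansive case.

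## References

1. K. Aoyama, Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901 (2017).
2. K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. 2014, Paper No. 17.
3. P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).
4. H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, Cham, 2017.
5. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems. Math. Student 63 (1994), 123–145.
6. L.C. Ceng, C. Wang, J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. 67 (2008), 375–390.
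7. P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6 (2005), 117–136.
8. W.G. Dotson Jr., Fixed points of quasi-nonexpansive mappings. J. Austral. Math. Soc. 13 (1972), 167–170.
9. H. Li, J. He, F. Wang, Multi-step inertial algorithms for equilibrium, fixed point, general systems of variational inequalities and split feasibility problems. Indian J. Pure Appl. Math. 57 (2026), 597–627.
10. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. 16 (2008), 899–912.
11. P.-E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. 59 (2010), 74–79.
12. A. Moudafi, Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. 241 (2000), 46–55.
13. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. 75 (2012), 742–750.
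14. S. Takahashi, W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. 331 (2007), 506–515.
15. R. Wittmann, Approximation of fixed points of nonexpansive mappings. Arch. Math. 58 (1992), 486–491.
16. K. Wongchan, S. Saejung, On the strong convergence of viscosity approximation process for quasinonexpansive mappings in Hilbert spaces. Abstr. Appl. Anal. 2011, Art. ID 385843.
17. H.K. Xu, Iterative algorithms for nonlinear operators. J. London Math. Soc. (2) 66 (2002), 240–256.
18. H.K. Xu, Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. 298 (2004), 279–291.
19. M. Yazdi, S. Hashemi Sababe, A hybrid viscosity approximation method for a common solution of a general system of variational inequalities, an equilibrium problem, and fixed point problems. J. Comput. Math. 41 (2023), 153–172.
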